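# Complete Gauge Equivariant Mesh CNNs

Claude

*Autonomous unpublished manuscript*

## A Heawood law for the band limit

**Abstract.** Gauge Equivariant Mesh CNNs store a few angular frequencies at each vertex, however many neighbours the vertex has. We determine how many frequencies they need to recover a mesh and its signal up to coverings, which no message passing network can detect. The answer depends on the topology of the surface and not on the vertex degrees. For geodesic triangulations, band limit four is necessary and sufficient on the sphere, and band limit five on the torus. In higher genus the threshold equals Heawood's map colouring number up to an additive constant, and it is exactly that number minus two for infinitely many genera. As a consequence, networks of band limit four approximate every continuous isomorphism-invariant vertex function on triangulated spheres, with no genericity assumption.

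## 1 Introduction

Graph convolutions treat all neighbours of a vertex alike. Gauge Equivariant Mesh CNNs (GEM-CNNs), introduced by de Haan et al. (2021) following Cohen et al. (2019), remove this restriction on meshes. Their kernels depend on the direction of each neighbour, their features are sums of irreducible representations $\rho_0,\dots,\rho_B$ of $\mathrm{SO}(2)$, and their messages are parallel transported along edges.

The purpose of this design is expressivity, which de Haan et al. demonstrate experimentally. Their work leaves open which functions the networks can express, and it treats the *band limit* $B$ as a hyperparameter.

There is a good reason to doubt that any fixed band limit is enough. A vertex receives only $2B+1$ Fourier coefficients of each signal on its neighbours, while its degree can be arbitrarily large. If its neighbourhood is sufficiently balanced, all its non-scalar features vanish, at every width and depth. Sampling theory therefore suggests that $B$ must grow with the largest degree.

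We show that the required band limit is instead set by the genus $\gamma$. Call a band limit *complete* if networks with that band limit separate any two vertices that are not identified by a common cover of their meshes. Let
$$H(\gamma)=\Big\lfloor \tfrac12\big(7+\sqrt{1+48\gamma}\big)\Big\rfloor$$
be the Heawood number. For geodesic triangulations, the least complete band limit is as follows.

| Genus at most | Least complete band limit |
|---|---|
| $0$ | exactly $4$ |
| $1$ | exactly $5$ |
| $\gamma=s(12s-1)$, $s\ge1$ | exactly $H(\gamma)-2$ |
| any $\gamma\ge 1$ | between $H(\gamma)-13$ and $H(\gamma)-2$ |

The growth rate $\sqrt\gamma$ persists for surfaces made of flat equilateral triangles. We also obtain degree-independent bounds for the approximate transporters that de Haan et al. compute from vertex normals. With arbitrary transporters, no band limit is complete even on the sphere. Both anisotropy and geometric transport are thus needed.

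Sec. 2 describes the model and states the thresholds. Sec. 3 explains why few frequencies suffice, and Sec. 4 turns completeness into universal approximation. The lower bounds are constructed in Sec. 6. The remaining proofs are in the appendices.

## 2 Band-Limited Convolutions on Meshes

### 2.1 Geometry and transport

A *mesh* $M$ is a connected, closed, oriented simplicial surface with the following data.

- Each vertex $p$ has a scalar input signal $x_p\in\mathbb R^c$, which may be constant.
- Each edge has a label $\ell_{pq}=\ell_{qp}\in\mathbb R$. This is its length if the kernels have a radial profile, and a constant otherwise.
- Each neighbour $q\in\mathcal N_p$ has an angle $\theta_{pq}$ in an arbitrary gauge at $p$. These angles are distinct and follow the counterclockwise order of the triangulation.
- Each edge has a transporter $g_{q\to p}=-g_{p\to q}$, which takes the direction $\varphi$ at $q$ to $\varphi+g_{q\to p}$ at $p$.

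A *dart* is a directed edge $(p,q)$, with tail $p$ and head $q$. Reversing its direction at $p$ and transporting the result to $q$ gives
$$\eta_{qp}:=\theta_{pq}+\pi+g_{p\to q}.$$
The mesh is *aligned* if $\eta_{qp}=\theta_{qp}$ for all darts. It is *nearly aligned* if $\eta_{qp}$ is always strictly closer to $\theta_{qp}$ than to any other edge direction at $q$. Three constructions are of interest.

*Geodesic triangulations* of Riemannian surfaces are aligned, because Levi-Civita transport along a geodesic preserves its tangent. Conversely, any aligned mesh with corner angles below $\pi$ arises in this way. To see this, join small flat discs at the vertices by straight flat strips along the edges, and extend the metric over the faces.

*Polyhedral meshes* consist of flat triangles and are labelled by their edge lengths. The corner angles at each vertex are rescaled to sum to $2\pi$, and the transporters are defined by alignment (Knöppel et al., 2013).

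*Projected meshes* are those of de Haan et al. Edges are projected onto the plane orthogonal to a vertex normal, and transport rotates one normal into the next. These meshes need not be aligned. Near alignment can be checked during precomputation, and it holds for sufficiently fine shape-regular meshes of a smooth surface.

### 2.2 Networks

We write a feature of type $\rho_n$ as a complex number $f_p$ at each vertex and call $n$ its *order*. Conjugation turns order $n$ into order $-n$. The *reading* of $f$ in the direction $\varphi$ is
$$f(p,\varphi):=e^{-in\varphi}f_p ,$$
which does not depend on the gauge. The basis kernels of de Haan et al. act as $e^{i(m-n)\theta_{pq}}$ on the transported feature $e^{ing_{q\to p}}f_q$. Up to the sign $(-1)^n$, the convolution from order $n$ to order $m$ is therefore
$$(K_{m,w}\star f)_p=\sum_{q\in\mathcal N_p}w(\ell_{pq})\,e^{im\theta_{pq}}\,f(q,\eta_{qp}),\tag{1}$$
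where $w$ is a continuous radial profile.

A *network of band limit $B$* has any finite width and depth and uses only orders $|n|\le B$. It is composed of convolutions, conjugations, linear combinations of features of equal order, scalar biases, and the RegularNonlinearity. The latter applies ReLU to a real band-limited function of $\varphi$ and returns the Fourier coefficients up to order $B$.

We use the exactly equivariant RegularNonlinearity, with integrals in place of samples. The sampled version converges to it uniformly on bounded inputs, so our separation and approximation guarantees also hold with sufficiently many samples. Our lower bounds allow any pointwise gauge equivariant non-linearity.

### 2.3 Completeness

Darts $d$ of $M$ and $d'$ of $M'$ are *twins* if they are the images of one dart under orientation-preserving, unbranched simplicial coverings $\tilde M\to M$ and $\tilde M\to M'$ that pull back to the same signal and labels. Vertices are twins if they are the tails of twin darts. On spheres, this means that an isomorphism preserving orientation, signal and labels maps one to the other. On polyhedral meshes, such coverings preserve everything that enters Eq. 1, so no network can tell twins apart.

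Two vertices are *separated* if a scalar output of some network differs at them. A band limit is *complete* on a class of meshes if any two vertices of meshes in the class are either twins or separated at that band limit. Let $b(\gamma)$ be the least band limit that is complete on aligned meshes of genus at most $\gamma$.

**Theorem 2.1.** *We have $b(0)=4$ and $b(1)=5$. For all $\gamma\ge1$,*
$$H(\gamma)-13\ \le\ b(\gamma)\ \le\ H(\gamma)-2 .$$
*The upper bound is attained whenever $\gamma=s(12s-1)$ with $s\ge1$. All lower bounds hold for geodesic triangulations with unit edge lengths and constant signal.*

**Theorem 2.2.** *The least band limit that is complete on polyhedral meshes of genus at most $\gamma$ is $\Theta(\sqrt\gamma)$ as $\gamma\to\infty$.*

**Theorem 2.3.** *On nearly aligned meshes, band limit $10$ is complete in genus $0$, and band limit $(H(\gamma)-1)^2$ is complete in genus at most $\gamma$, for $\gamma\ge1$.*

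## 3 Colours, States & Fans

It is convenient to replace the non-linearity by multiplication. *Polynomial features* are those obtained from the input channels and the constant $1$ by linear combinations, conjugations, convolutions and pointwise products, with every intermediate order in $[-B,B]$. Networks of band limit $B$ approximate all of them (Lemma A.1).

Fix disjoint meshes $M,M'$ and vertices $p_0\in M$, $p_0'\in M'$ that are not separated. Two vertices of $M\sqcup M'$ have the same *colour* if all scalar polynomial features agree at them. Two directions have the same *state*, written $(p,\varphi)\sim(p',\varphi')$, if all polynomial features have the same readings there. Rotating both directions by one angle preserves this relation. The *tail state* of a dart $(p,q)$ is that of $(p,\theta_{pq})$, and its *head state* is that of $(q,\eta_{qp})$.

Each colour $C$ has a symmetry order $k_C$ (Lemma A.2). There are two possibilities:

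- $k_C\le B$, and two directions at a vertex of $C$ have the same state exactly when they differ by a multiple of $2\pi/k_C$.
- All non-scalar features vanish on $C$. We then call $C$ *blind* and set $k_C=\infty$.

The *kind* of a dart is the triple $(C,D,\ell)$ of its tail colour, head colour and label. The *opposite* kind is $(D,C,\ell)$. The darts of one kind at a vertex form a *fan*.

We can restrict Eq. 1 to one fan by multiplying $f$ with the indicator of $D$ and choosing $w$ to select the label. Hence, if $(p,\varphi)\sim(p',\varphi')$ and $F,F'$ are the fans of one kind at $p,p'$, then
$$\sum_{(p,q)\in F}e^{im(\theta_{pq}-\varphi)}f(q,\eta_{qp})=\sum_{(p',q')\in F'}e^{im(\theta_{p'q'}-\varphi')}f(q',\eta_{q'p'})\tag{2}$$
for all $|m|\le B$ and all polynomial features $f$. We call this the *moment constraint*.

Taking $m=0$ and $f=1$ shows that all fans of one kind have the same number of darts, the *size* of the kind. Since $p_0$ and $p_0'$ share a colour and the meshes are connected, every colour and every kind occurs in both meshes. We only consider kinds that occur.

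The proof of completeness now rests on three observations.

1. The moment constraint determines every fan of size at most $B$. What matters is the number of indistinguishable neighbours, which can be far below the degree.
2. The edges of one kind form a regular or biregular graph on the surface. By Euler's formula, the fans at one of their two ends are small. That end can send a different message along each edge, which helps the other end to sort its own fan.
3. A blind vertex cannot relay directional information, but the triangles around it can.

These observations give a band limit of $5$ on the sphere. To reach the sharp value $4$, we also analyse fans of size exactly $B+1$, where the moment constraint leaves just one degree of freedom.

## 4 Universality

A *compact family* consists of finitely many triangulations, each with a compact set of data $(x,\ell,\theta,g)$. A *target* of order $n$ continuously assigns a feature $y$ of order $n$ to each mesh of the family. It *respects twins* if $y(p,\theta_{pq})=y(p',\theta_{p'q'})$ for all twin darts $(p,q)$ and $(p',q')$.

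**Theorem 4.1.** *Consider a compact family of aligned meshes of genus at most $\gamma$. Let $B\ge4$ if $\gamma=0$, and $B\ge H(\gamma)-2$ otherwise. Every target of order $|n|\le B$ that respects twins is a uniform limit of networks of band limit $B$. On polyhedral meshes, there are no other uniform limits.*

*For scalar targets, the approximation statement also holds on nearly aligned meshes at the band limits of Theorem 2.3.*

On polyhedral spheres, respecting twins just means commuting with orientation-preserving mesh isometries. So the isometry equivariance studied by de Haan et al. is the only constraint on what these networks can approximate.

## 5 Related Work

Graph networks are bounded by colour refinement (Xu et al., 2019; Morris et al., 2019). Coverings as an obstruction to local computation go back to Angluin (1980), and Lemma C.4 is the standard product construction of a common cover. Power sums are a familiar encoding of sets (Zaheer et al., 2017). The passage from separation to approximation by the Stone–Weierstrass theorem is also standard (Azizian & Lelarge, 2021).

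For geometric graphs in Euclidean space, Dym & Maron (2021) prove universality with unbounded orders, and Joshi et al. (2023) introduce a geometric refinement test. Sverdlov & Dym (2025) prove completeness on connected sparse graphs with generic coordinates. Cen et al. (2024) show that low-order features vanish on symmetric inputs, which is the effect behind our blind vertices.

Closest in aim is the theorem of Dym et al. (2026) that vector features are complete on all three-dimensional point clouds. It uses messages between all pairs of points and a common ambient coordinate system. Here messages follow mesh edges and each vertex has its own gauge. Theorem 2.2 shows that in this setting no fixed order suffices for all surfaces.

Higher-dimensional Weisfeiler–Leman tests identify planar graphs (Kiefer et al., 2019) and graphs of bounded genus (Grohe & Kiefer, 2019). Kiefer & Neuen (2022) apply Euler's formula to edge colour classes of planar graphs, as we do in Lemma B.2. Wang & Rieck (2026) study simplicial message passing with vertex coordinates.

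De Santis et al. (2027) study refinement on graphs with a given cyclic order of neighbours. Their vertex-based test fails on a pair of planar embeddings, while their test on pairs of darts identifies every embedded graph. These tests have direct access to the cyclic order. A GEM-CNN must recover it from boundedly many angular moments, and our results determine when it can.

The number $H(\gamma)$ comes from the map colour theorem (Heawood, 1890; Ringel, 1974). For the lower bound we use triangulations by complete graphs of the type that Grannell et al. (1998) obtained from Bose's triple systems.

## 6 Lower Bounds

### 6.1 Stacked triangulations

Let $T$ be a triangulation with $v$ vertices, all of degree $d\ge5$. Suppose a set $\mathcal P$ of faces contains each vertex exactly once. Form a mesh $S$ by inserting a *new* vertex of degree $3$ in each face outside $\mathcal P$. Each *old* vertex then has $d$ old and $d-1$ new neighbours.

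Take the signal and the labels to be constant and the transporters to be aligned. At a new vertex, space the three edges equally. At an old vertex, place the old neighbours at the angles $2\pi j/d$ for $0\le j<d$, with the face of $\mathcal P$ between $j=d-1$ and $j=0$. Place the new neighbours at
$$\frac{2\pi j}{d-1}+\frac{\pi}{d(d-1)},\qquad 0\le j<d-1 .$$
The $j$-th of these lies strictly between $2\pi j/d$ and $2\pi(j+1)/d$, as required. All corners are below $\pi$, so $S$ can be realised as a geodesic triangulation with unit edges.

**Lemma 6.1.** *No band limit $B\le d-2$ is complete on $S$.*

*Proof.* We claim that all features of the network have two properties:

1. At old vertices, non-scalar features vanish and scalar features are constant.
2. The reading $f(r,\theta_{rp})$ is the same for all darts $(r,p)$ with new tail.

Both hold for the input and are preserved by pointwise equivariant maps. At an old vertex, Eq. 1 sums $e^{im\theta}$ with constant weights over a regular $d$-gon and a regular $(d-1)$-gon. Both sums vanish for $0<|m|\le d-2$. At a new vertex, it sums $e^{im\theta}$ with a constant weight over a regular triangle, which preserves the second property. This proves the claim, so no two new vertices are separated.

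Call a new vertex *bordering* if an edge of its link lies in a face with no vertex of degree $3$, that is, in a face of $\mathcal P$. Coverings preserve this property. Bordering vertices exist because the faces of $\mathcal P$ are disjoint. There are at most $3|\mathcal P|=v$ of them, while there are $(d-1)v/3>v$ new vertices. So some two new vertices are not twins. ∎

*Proof of the lower bounds in Theorem 2.1.* Each pair $(T,\mathcal P)$ of genus at most $\gamma$ gives $b(\gamma)\ge d-1$.

For the sphere, take the icosahedron. Denote its poles by $N,N'$ and its rings by $u_i,l_i$ for $i\in\mathbb Z_5$, with $l_i$ adjacent to $u_i$ and $u_{i+1}$. Let $\mathcal P=\{Nu_0u_1,\ u_2u_3l_2,\ u_4l_3l_4,\ N'l_0l_1\}$. This gives $b(0)\ge4$.

For the torus, take the triangular lattice with vertex set $\mathbb Z_3^2$. Let $\mathcal P$ consist of the faces $\{(j,j),(j+1,j),(j,j+1)\}$. This gives $b(1)\ge5=H(1)-2$.

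For $v=12s+3$, the complete graph $K_v$ triangulates the orientable surface of genus $(v-3)(v-4)/12=s(12s-1)$ and has a suitable set $\mathcal P$ (Appendix F). The Heawood number of this surface is $v$, and we obtain the lower bound $v-2$.

Finally, if $H(\gamma)\ge15$, choose $v=12s+3$ with $H(\gamma)-11\le v\le H(\gamma)$. This triangulation has genus at most $\gamma$, so $b(\gamma)\ge H(\gamma)-13$. For the remaining $\gamma\ge1$, the torus suffices. ∎

### 6.2 Equilateral surfaces

The angles above were chosen freely. On polyhedral meshes, we can force the same cancellations by branching.

*Proof of Theorem 2.2.* The upper bound follows from Theorem 2.1. For the lower bound, let $S$ be the stacked icosahedron, which has $28$ vertices, $78$ edges and $52$ faces. Let $k\ge7$ be prime and $A=\mathbb F_k^2$.

Split the vertices of $S$ into seven independent sets: the six antipodal pairs of old vertices, and the $16$ new vertices. Choose pairwise linearly independent vectors $a_1,\dots,a_7\in A$. Assign $a_j$ to half of the vertices of the $j$-th set and $-a_j$ to the other half. The assigned vectors $a(p)$ sum to zero and span $A$. They therefore define a connected branched cover $\tilde S\to S$ with deck group $A$ and monodromy $a(p)$ around $p$.

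For adjacent $p,q$, the map $A\to A/\langle a(p)\rangle\times A/\langle a(q)\rangle$ is injective. Distinct lifts of an edge thus have distinct pairs of endpoints, and $\tilde S$ is simplicial. Its Euler characteristic is $28k-26k^2$, so its genus is less than $13k^2$.

Make all triangles equilateral and the signal constant. The edges at each vertex are then equally spaced, and the pattern of old and new neighbours repeats $k$ times. By induction over the layers, for $B<k$ all non-scalar features vanish, and scalar features depend only on whether a vertex is old or new.

Old and new vertices have degrees $9k$ and $3k$. As in Lemma 6.1, lifts of bordering and non-bordering vertices are not twins. Hence a complete band limit in genus at most $\gamma$ is at least $k$ whenever $13k^2\le\gamma$. Bertrand's postulate gives the lower bound $\sqrt{\gamma/52}$ for large $\gamma$. ∎

### 6.3 Arbitrary transporters

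Some alignment assumption is necessary. Take the stacked icosahedron with the angles and gauges of Sec. 6.1. Set $g=0$ on edges between old vertices, and set $g_{p\to r}=\theta_{rp}$ for old $p$ and new $r$.

At any band limit, the coefficients $f_p$ then remain equal at all old vertices, and property 2 in the proof of Lemma 6.1 continues to hold. Indeed, every old vertex receives the same transported coefficients at the same angles, and a new vertex $r$ receives a constant multiple of $\sum_p e^{im\theta_{rp}}$. So the new vertices are never separated.

## 7 Conclusions

On aligned meshes, GEM-CNNs recover the triangulation, its labels and its signal up to common covers, at a band limit that depends only on the genus. That band limit is four for the sphere, five for the torus, and within a constant of the Heawood number in general. Above our upper bounds, further frequencies do not enlarge the set of scalar functions that can be approximated on polyhedral meshes.

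Our results concern expressivity at unrestricted width and depth. The exact thresholds are for geodesic triangulations. For polyhedral meshes we have determined only the growth rate, and for nearly aligned projected meshes only upper bounds. In particular, it remains open whether the band limits $2$ and $3$ used by de Haan et al. are complete on spheres in these two classes.

## A Polynomial Features & Non-Linearity

**Lemma A.1.** *On a compact family, every polynomial feature is a uniform limit of outputs of networks of band limit $B$.*

*Proof.* All operations involved are uniformly continuous on bounded inputs. Features can be passed through a non-linearity unchanged, since $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$. It therefore suffices to approximate one product $fh$ whose order $n$ satisfies $|n|\le B$.

By polarisation, the function $\varphi\mapsto f(p,\varphi)h(p,\varphi)$ is a complex linear combination of squares of real band-limited functions. These functions are sums and differences of real and imaginary parts of the two readings. On a bounded interval, $t^2$ is a uniform limit of linear combinations of shifted ReLUs. So the RegularNonlinearity approximates the coefficient of $e^{-in\varphi}$ in each square, and hence $f_ph_p$. ∎

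In particular, $p_0$ and $p_0'$ have the same colour. In Appendices A–D, "feature" means a polynomial feature evaluated on $M\sqcup M'$.

**Lemma A.2.** *The indicator of each colour $C$ is a feature. If $C$ is not blind, there is a feature $u$ of some order $k_C\in\{1,\dots,B\}$ with $|u|=1$ on $C$ and the following property. On $C$, a feature of order $n$ is a constant multiple of $u^{n/k_C}$ if $k_C$ divides $n$, and is zero otherwise.*

*Proof.* The scalar features form a unital algebra of functions on a finite set, so they contain the indicators of the colours.

Let $k$ be the least positive order of a feature $u$ that does not vanish identically on $C$. The scalar $|u|^2$ is constant on $C$, so we may normalise it to $1$. If $f$ has order $n=jk+r\ge0$ with $0\le r<k$, then $f\bar u^{\,j}$ is a feature of order $r$. It is constant on $C$ if $r=0$, and zero on $C$ otherwise. Negative orders follow by conjugation. ∎

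This gives the description of states in Sec. 3. It has two further consequences:

- If $p,p'$ have the same colour, then for each $\varphi$ there is a $\varphi'$ with $(p,\varphi)\sim(p',\varphi')$.
- At a vertex $p$ of a non-blind colour $C$, every trigonometric polynomial in $\varphi$ of degree at most $B$ and period $2\pi/k_C$ is a sum of readings $f(p,\varphi)$.

## B Solving the Moment Constraint

Call a kind with tail colour $C$ *resolved* if the following holds whenever $(p,\varphi)\sim(p',\varphi')$ in $C$. Rotation by $\varphi'-\varphi$ maps the directions of the fan at $p$ onto those of the fan at $p'$, and corresponding darts have the same head state.

Taking $p'=p$ shows that a resolved fan is invariant under rotation by $2\pi/k_C$. At a blind vertex it would be invariant under all rotations, so no fan there is resolved.

**Lemma B.1.** *(a) Every kind of size at most $B$ is resolved. (b) If a kind of size $B+1$ is not resolved, then all darts of that kind have the same head state.*

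*Proof.* Let the size be $a\le B+1$. In Eq. 2, write $z_1,\dots,z_a$ and $z_1',\dots,z_a'$ for the numbers $e^{i(\theta_{pq}-\varphi)}$ and $e^{i(\theta_{p'q'}-\varphi')}$. Taking $f=1$ shows that these two sets have the same first $B$ power sums. If the sets coincide, the equations for $m=0,\dots,a-1$ form an invertible Vandermonde system, so corresponding darts have the same head state.

(a) If $a\le B$, Newton's identities show that the sets coincide.

(b) There must be a pair of equivalent directions for which the sets differ. By Newton's identities, the polynomials $\prod_j(z-z_j)$ and $\prod_j(z-z_j')$ differ by a non-zero constant. They have no common root, so we have $2B+2$ distinct points.

The matrix of their powers with exponents $-B,\dots,B$ has rank $2B+1$. Its kernel is therefore spanned by $(1,\dots,1,-1,\dots,-1)$. By Eq. 2, every feature $f$ has a constant value $f(q,\eta_{qp})=c_f$ on the fan at $p$.

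Now apply Eq. 2 with $m=0$ to $1$, $f$, $\bar f$ and $|f|^2$. This shows that $\sum|f(q,\eta_{qp})-c_f|^2$ is the same for all fans of the kind. It is thus zero for all of them. ∎

From now on $M$ has genus at most $\gamma$. Put $\delta=5$ if $\gamma=0$, and $\delta=H(\gamma)-1$ otherwise. Call a kind *heavy* if both it and its opposite have size at least $B+1$.

**Lemma B.2.** *Of any two opposite kinds, at least one has size at most $\delta$. If $B\ge\delta-1$, then every heavy kind has the form $(C,C,\ell)$ and size exactly $B+1$, and each colour has at most one heavy kind.*

*Proof.* By Euler's formula, a subgraph of $M$ with $v\ge3$ vertices has at most $3v+6(\gamma-1)$ edges. If it is bipartite, it has at most $2v+4(\gamma-1)$. We claim that its minimum degree $d$ is at most $\delta$, and at most $\delta-1$ in the bipartite case.

For $\gamma=0$, the two bounds give $d\le5$ and $d\le3$. Let $\gamma\ge1$, so that $\delta\ge6$. If $d\ge6$, then $v\ge d+1$ gives $(d-6)(d+1)\le12(\gamma-1)$, so $d\le H(\gamma)-1$. In the bipartite case with $d\ge4$, the bound $v\ge2d$ gives $d(d-4)\le4(\gamma-1)$. Hence
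$$d+2\le4+2\sqrt\gamma\le\tfrac12\big(7+\sqrt{1+48\gamma}\big),$$
and $d\le H(\gamma)-2$. This proves the claim.

The edges of one kind in $M$ form a subgraph whose degrees are the sizes of that kind and its opposite. This gives the first statement. If the two colours differ, the subgraph is bipartite, so the kind is not heavy when $B\ge\delta-1$.

Finally, the heavy kinds of a colour $C$ together form a regular graph on $C\cap M$. Its degree is the sum of their sizes, and is at most $\delta\le B+1$. ∎

## C Proof of Completeness

In this appendix, the meshes are aligned and $B\ge\delta-1$. The *type* of a dart consists of its tail state, head state and label. It determines the kind. By alignment, it also determines the type of the reversed dart.

Let $\sigma$ send a dart to the next dart counterclockwise around its tail. In a counterclockwise face $(p,q,r)$,
$$\sigma(p,q)=(p,r),\qquad\sigma^{-1}(q,p)=(q,r),\qquad\sigma^{-1}(r,q)=(r,p).\tag{3}$$
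We will show that $\sigma$ *respects types*, meaning that the type of $d$ determines that of $\sigma d$.

**Lemma C.1.** *Let $t$ be a type of kind $(C,D,\ell)$, and suppose the opposite kind has size at most $B$. For $p\in C$ and $|m|\le B$, the sum*
$$\sum_{(p,q)\text{ of type }t}e^{im(\theta_{pq}-\varphi)}$$
*depends only on the state of $(p,\varphi)$.*

*Proof.* The opposite kind is resolved, so $D$ is not blind. It also follows that the type of a dart of that kind is determined by its tail state, and that each such type occurs at every vertex of $D$.

Fix $q\in D$ and its fan of kind $(D,C,\ell)$. Mark the darts of this fan whose reverses have type $t$. Choose a trigonometric polynomial $h$ of degree at most $B$ that equals $1$ in the marked directions and $0$ in the other directions of the fan. The fan and its marks are invariant under rotation by $2\pi/k_D$. By averaging over these rotations, we may give $h$ that period.

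By Lemma A.2, $h(\varphi)=\sum_nf_n(q,\varphi)$ for some features $f_n$. This sum of readings depends only on the state. So for every dart $(\tilde p,\tilde q)$ of kind $(C,D,\ell)$, the number $\sum_nf_n(\tilde q,\theta_{\tilde q\tilde p})$ is $1$ if the dart has type $t$ and $0$ otherwise. Summing Eq. 2 over the $f_n$ proves the lemma. ∎

**Lemma C.2.** *Let $(p,\varphi)\sim(p',\varphi')$ in a non-blind colour $C$. Then rotation by $\varphi'-\varphi$ maps the darts at $p$ onto those at $p'$ and preserves types. In particular, $\sigma$ and $\sigma^{-1}$ respect the types of darts with non-blind tail.*

*Proof.* We treat one kind at a time. For a resolved kind there is nothing to prove, so assume that it is unresolved. Its size is then at least $B+1$.

Suppose the kind is heavy. By Lemma B.2, it has size $B+1$ and is its own opposite. By Lemma B.1(b), all its darts have the same head state. Reversing them shows that they all have the same tail state. But only $k_C\le B$ directions at $p$ share a state, a contradiction.

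So the opposite kind has size at most $B$, and Lemma C.1 applies. The darts of one type at a vertex share a tail state, so there are at most $k_C\le B$ of them. Their number and the first $B$ power sums of their relative directions agree at $p$ and $p'$. By Newton's identities, the relative directions agree.

For the last statement, take $\varphi,\varphi'$ to be the directions of two darts of the same type, and note that rotations preserve cyclic order. ∎

**Lemma C.3.** *A type that occurs at a blind vertex occurs at least $B+1$ times at every vertex of that colour. Moreover, $\sigma$ respects the types of darts with blind tail.*

*Proof.* Let $C$ be blind. Its fans are unresolved, so they have size at least $B+1$. A dart between two blind vertices therefore has heavy kind. By Lemma B.2, either no vertex of $C$ has a blind neighbour, or each has exactly $B+1$. In the second case these neighbours lie in $C$ and the edges share a label. Since a blind colour has just one state, all these darts have a single type $t_0$.

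Let $t$ be a type from $C$ to a non-blind colour. Its kind is not heavy, so Lemma C.1 applies. The case $m=0$ shows that $t$ occurs the same number $a\ge1$ of times at all vertices of $C$. For $1\le m\le B$, the sum in Lemma C.1 is independent of $\varphi$, so it vanishes. If $a\le B$, Newton's identities would make a product of $a$ unit complex numbers zero. Hence $a\ge B+1$, which proves the first statement.

Now let $(p,q)$ be a dart with $p\in C$, and let $\sigma(p,q)=(p,r)$.

*Case 1: $q$ is not blind.* The type of $(p,q)$ determines that of $(q,p)$. By Eq. 3 and Lemma C.2, it then determines that of $(q,r)$, and so whether $r$ is blind. If $r$ is blind, $(p,r)$ has type $t_0$. If not, the same argument at $r$ determines the types of $(r,q)$, $(r,p)$ and $(p,r)$ in turn.

*Case 2: $q$ is blind.* Then $(p,q)$ has type $t_0$. If the vertices of $C$ have only blind neighbours, $(p,r)$ also has type $t_0$. Otherwise, some dart of type $t_0$ is followed by a dart with non-blind head. Call the type of the latter $t_1$.

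Let $(\tilde p,\tilde r)$ be any dart of type $t_1$. By Eq. 3, its predecessor has the same head as $\sigma(\tilde r,\tilde p)$. By Lemma C.2, the colour of this head is determined by $t_1$. So every dart of type $t_1$ is preceded by a dart of type $t_0$.

Each vertex of $C$ has at least $B+1$ darts of type $t_1$ and exactly $B+1$ of type $t_0$. Therefore every dart of type $t_0$ is followed by one of type $t_1$. ∎

**Lemma C.4.** *Darts $d_0$ of $M$ and $d_0'$ of $M'$ with the same type are twins.*

*Proof.* Let $\iota$ denote reversal. Let $\sigma$ and $\iota$ act on pairs of darts componentwise, and let $\Omega$ be the orbit of $(d_0,d_0')$. Both permutations respect types, so the two darts of every pair in $\Omega$ have the same type.

By Eq. 3, all cycles of $\sigma^{-1}\iota$ on $\Omega$ have length $3$. Take an oriented triangle for each cycle and glue sides according to $\iota$. This gives a connected closed surface $\tilde M$ whose darts are the elements of $\Omega$ and whose vertices are the cycles of $\sigma$.

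The two projections map $\tilde M$ onto $M$ and $M'$, triangle by triangle. The tails of the darts in a pair have the same colour, and so the same degree. The $\sigma$-cycle of the pair has exactly this length, so neither projection is branched. Types determine signals and labels, so the two pullbacks agree. ∎

*Proof of the upper bounds in Theorem 2.1.* The vertices $p_0$ and $p_0'$ have the same colour. By Lemma C.2 or Lemma C.3, they have darts of a common type. By Lemma C.4, they are twins. Hence $b(\gamma)\le\delta-1$. ∎

## D Nearly Aligned Transporters

We prove Theorem 2.3. Let $B\ge10$ if $\gamma=0$, and $B\ge\delta^2$ otherwise. Appendices A and B did not use alignment. Call a colour *low* if $k_C\le\delta$, and *high* otherwise.

**High vertices are not adjacent.** A fan of size at most $\delta$ is resolved, and so is invariant under a rotation group of order $k_C$. Fans at high vertices therefore have size greater than $\delta$. The claim follows from Lemma B.2.

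**Fans at low vertices are resolved.** Let such a fan at $p$ have size $a>\delta$. The opposite kind has size $a'\le\delta$ and is resolved, so its darts have at most $a'$ distinct head states. These include the states of $(p,\eta_{pq})$ for $(p,q)$ in the fan.

By near alignment, the $a$ directions $\eta_{pq}$ are distinct. At most $\delta$ directions at $p$ share a state, so $a\le\delta a'\le\delta^2$. If $\gamma=0$, then $a\ge6>a'$, so the edges of this kind form a bipartite planar graph. Euler's formula gives $1/a+1/a'>1/2$, so $a'\le2$ and $a\le10$. In all cases $a\le B$, and Lemma B.1(a) applies.

**Rotation respects types.** Redefine the type of $(p,q)$ as $(s_{pq},s_{qp},\ell_{pq})$. Here $s_{pq}$ is the state of $(p,\theta_{pq})$ if $p$ is low, and the colour of $p$ if $p$ is high. Reversal respects these types.

Let $(p,\varphi)\sim(p',\varphi')$ at low vertices. Rotation matches each dart $(p,q)$ with a dart $(p',q')$ of the same kind and tail state such that $(q,\eta_{qp})\sim(q',\eta_{q'p'})$. If $q$ is high, the two darts already have the same type.

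If $q$ is low, rotation by $\eta_{q'p'}-\eta_{qp}$ matches all edge directions at $q$ with those at $q'$. It takes the one nearest to $\eta_{qp}$ to the one nearest to $\eta_{q'p'}$. By near alignment, this gives $(q,\theta_{qp})\sim(q',\theta_{q'p'})$.

So the conclusion of Lemma C.2 holds at low vertices. At a high vertex, the other two corners of each face are low. The argument of Case 1 in Lemma C.3 then shows that $\sigma$ respects types there too. Lemma C.4 follows as before.

**The vertices $p_0,p_0'$ share a type.** We have just shown this if they are low. Suppose that they are high and share no type. Choose a neighbour $q$ of $p_0$. It is low, say of colour $D$, and its fan containing $(q,p_0)$ has at most $\delta$ darts.

Give each of these darts the open arc of directions that are closer to it than to any other edge at $q$. Mark the arc if the reverse of the dart has a type that occurs at $p_0$. For each marked arc, take a trigonometric polynomial of degree one that is negative on the arc and positive outside its closure. The product $h$ of these polynomials has degree at most $\delta\le B$. It is negative on the marked arcs and positive on the unmarked ones.

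Rotation by $2\pi/k_D$ preserves arcs and marks. After averaging, $h$ is thus a sum of readings with the same signs. By the previous step, this sum of readings has the corresponding signs at every vertex of $D$.

Apply Eq. 2 with $m=0$ to this sum and to the fans of the kind of $(p_0,q)$ at $p_0$ and $p_0'$. Each direction $\eta$ lies in the arc of its own edge. Hence every term at $p_0$ is negative and every term at $p_0'$ is positive, a contradiction.

So $p_0$ and $p_0'$ share a type, and they are twins. ∎

## E Proof of Universality

We prove Theorem 4.1. Let $Y$ be the compact space of triples $(M,p,\varphi)$ with $M$ in the family, and let $y$ be a target of order $n$ that respects twins.

We first show that $y(p,\varphi)$ depends only on the state. For $n=0$, vertices of the same colour are twins by Appendix C, or by Appendix D in the nearly aligned case. Let $n\ne0$ and let the meshes be aligned.

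At non-blind vertices, Lemmas C.2 and C.4 provide twin darts at the same angle from any two equivalent directions. So the readings of $y$ in these directions agree. A blind vertex has $B+1$ darts of one type, which are twins by Lemma C.4 applied to two copies of the mesh. The function $e^{-in\varphi}$ takes each value at most $B$ times, so $y$ vanishes at that vertex.

The readings of polynomial features generate a unital algebra of continuous functions on $Y$ that is closed under conjugation. By the Stone–Weierstrass theorem, $y(p,\varphi)$ is within any given $\varepsilon$ of a polynomial in these readings. Multiply by $e^{in\varphi}$ and average over $\varphi$. This approximates $y_p$ within $\varepsilon$ by a linear combination of products of features with total order $n$.

Each such product can be formed within the band. At each step, multiply by a factor whose order has the opposite sign to the current total, or by any factor if the total is zero. When no such factor is left, the total moves monotonically to $n$. The approximation is therefore a polynomial feature, and Lemma A.1 applies.

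Conversely, on polyhedral meshes a covering that preserves lengths also preserves angles and transporters, up to gauge. Every layer commutes with pullback along it. So every network respects twins, and so does every uniform limit. ∎

## F Triangulations by Complete Graphs

For completeness, we give explicit triangulations for Sec. 6.1. They pair two Bose triple systems, following Grannell et al. (1998).

The vertices are $x_i$ with $x\in\mathbb Z_{4s+1}$ and $i\in\mathbb Z_3$. Put
$$(u_0,u_1,u_2)=(1,0,-1),\qquad Z_0=Z_1=\{2,4,\dots,4s\},\qquad Z_2=\{1,3,\dots,4s-1\}.$$
For all $x$, all $i$ and all $z\in Z_i$, the oriented faces are
$$[x_0,\,x_1,\,x_2],\qquad[x_0,\,(x+1)_2,\,x_1],$$
$$[x_i,\,(x+2z)_i,\,(x+z)_{i+1}],\qquad[x_i,\,(x+z+u_i)_{i-1},\,(x+2z)_i].$$

This set is invariant under translation of $x$, so it suffices to list the links of the vertices $0_i$. At $0_i$, write $N=0_{i+1}$ and $P=(u_i)_{i-1}$. Let $\langle z\rangle$ denote the path $(z+u_i)_{i-1},\,(2z)_i,\,z_{i+1}$, and let $\langle z\rangle^*$ denote its reverse. Reading off the faces gives the oriented cycles
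$$
\begin{aligned}
0_0:&\quad N\ \langle-1\rangle\langle1\rangle^*\langle-3\rangle\langle3\rangle^*\cdots\langle1-4s\rangle\langle4s-1\rangle^*\ P,\\
0_1:&\quad N\ P\ \langle1\rangle^*\langle-1\rangle\langle3\rangle^*\langle-3\rangle\cdots\langle4s-1\rangle^*\langle1-4s\rangle,\\
0_2:&\quad N\ \langle1\rangle\langle-3\rangle^*\langle5\rangle\langle-7\rangle^*\cdots\langle1-4s\rangle^*\ P\ \langle-1\rangle^*\langle3\rangle\langle-5\rangle^*\langle7\rangle\cdots\langle4s-1\rangle .
\end{aligned}
$$

Each row uses every non-zero residue $z$ exactly once. So each link is a single oriented cycle through all other vertices, and the faces form an oriented closed surface with graph $K_{12s+3}$. By Euler's formula, its genus is $s(12s-1)$. The faces $[x_0,x_1,x_2]$ contain each vertex exactly once and form the required set $\mathcal P$.
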